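\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inprod}[2]{\langle#1,\,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{Id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}

\title{A Parameter-Free Proximal Newton-Like Method with the\\ Optimal Order of Convergence to Degenerate Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a zero of the sum of a map with $p$-H\"older Jacobian and a maximal monotone operator, under a H\"olderian error bound of order $q$. We give a Newton-like method for which both the residual and the distance to the solution set converge locally with $Q$-order $(1+p)q$ whenever this number exceeds one. The method evaluates the map and its Jacobian once per iteration, knows neither $p$ nor $q$, and does not require the Jacobian to be positive semidefinite. For $p=1$, it extends the range $q>(\sqrt{33}-1)/8$ of Lee and Wright to $q>1/2$, and it raises their order for the distance whenever $q<1$. The additional cost is a short search over the damping parameter in the linearized problem. We also prove that the result is optimal. Even for convex problems in one variable, no deterministic method has order greater than $(1+p)q$ when $(1+p)q>1$, and none converges superlinearly when $(1+p)q\le1$. Finally, we show that the conditions of Lee and Wright are necessary for their own scheme, so that a new damping rule is needed to enlarge the range.
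\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space, let $A:\cH\to\cH$ be continuously differentiable, and let $B:\cH\rightrightarrows\cH$ be maximal monotone. We seek a solution of the generalized equation
\begin{equation}\label{eq:ge}
0\in(A+B)(x),
\end{equation}
whose solution set $\cS$ is assumed nonempty. Minimization of $f+\Psi$, with $f$ smooth and $\Psi$ convex, leads to the case $A=\nabla f$, $B=\partial\Psi$. The solutions are the zeros of the continuous residual
\[
r(x)\coloneqq\norm{R(x)},\qquad R(x)\coloneqq x-(\I+B)^{-1}(x-A(x)).
\]
We work under the following assumption of Lee and Wright \cite{LW}, which permits singular Jacobians and nonisolated solutions.

\begin{assumption}\label{as:main}
There are $p,q\in(0,1]$, $\kappa,\epsilon>0$, and $L,\zeta\ge0$ such that, for all $x,y$ in $V\coloneqq\{x\mid r(x)\le\epsilon\}$,
\begin{gather}
\dist(x,\cS)\le\kappa\, r(x)^q,\label{eq:eb}\\
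\norm{A(x)-A(y)}\le L\norm{x-y},\qquad
\norm{\nabla A(x)-\nabla A(y)}\le\zeta\norm{x-y}^p.\label{eq:holder}
\end{gather}
\end{assumption}

For iterates $\{x_t\}$ we write $r_t\coloneqq r(x_t)$ and $d_t\coloneqq\dist(x_t,\cS)$, and we set
\[
\tau\coloneqq(1+p)q.
\]
The scheme analyzed in \cite{LW} is
\begin{equation}\label{eq:lw}
0\in A(x_t)+(J_t+\mu_t\I)(x_{t+1}-x_t)+B(x_{t+1}),\qquad \mu_t=c\,r_t^{\rho}.
\end{equation}
Here $J_t$ is positive semidefinite, $\norm{J_t-\nabla A(x_t)}=O(r_t^\theta)$ for some $\theta\ge\rho$, and the subproblem is solved to within a residual of $O(r_t^{1+\rho})$. The main result \cite[Theorem~2.3]{LW} states that if $r_0$ is small and
\begin{equation}\label{eq:lwcond}
\tau_\rho\coloneqq\min\{(1+\rho)q,\ \tau,\ (\tau-\rho)(1+p)\}>1,
\end{equation}
then $r_{t+1}=O(r_t^{\tau_\rho})$ and $d_{t+1}=O(d_t^{\tau_\rho})$. Equating the first and third terms shows that the best $\rho$, which depends on $p$ and $q$, gives
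\begin{equation}\label{eq:lwbest}
\max_{\rho\ge0}\tau_\rho=\tau\cdot\frac{1+q+pq}{1+q+p}.
\end{equation}
This is less than $\tau$ for every $q<1$. When $p=1$, it exceeds one only for $q>(\sqrt{33}-1)/8\approx0.593$.

The loss arises because the damping should be of size $d_t^p$, while $r_t$ only places $d_t$ between multiples of $r_t$ and $r_t^q$. Our method estimates $d_t$ from the linearized problem, which requires no new evaluation of $A$. It then lowers the damping until the step is about to outgrow this estimate, which removes the need to know $p$. The approximate Jacobian may be any bounded linear operator with
\begin{equation}\label{eq:J}
\norm{J_t-\nabla A(x_t)}\le\eta\, d_t^{\,p}
\end{equation}
for some $\eta\ge0$ that need not be known. The choice $J_t=\nabla A(x_t)$ is always allowed.

\subsection{Related Works}

For regularized optimization with a Lipschitz Hessian, damping by a power of the residual was analyzed by Yue, Zhou, and So \cite{YZS} for $q=1$. Mordukhovich et al.\ \cite{MYZZ} reached $q>1/2$, with $R$-superlinear convergence of $\{d_t\}$. Liu et al.\ \cite{LPWY} obtained $Q$-superlinear convergence for $q>(\sqrt5-1)/2$. For \eqref{eq:ge}, the best result we know is the one quoted above. A second result \cite[Theorem~2.4]{LW}, applied with the tuned value $\rho=pq$, gives $Q$-order $\tau$ for $\{r_t\}$ but only an $R$-rate for $\{d_t\}$. Fischer's framework \cite{Fis} treats generalized equations with $q=1$ and requires steps of length $O(d_t)$. For $B\equiv0$, Ahookhosh et al.\ \cite{AAFV} obtain exponents similar to \eqref{eq:lwcond} for a Levenberg--Marquardt method whose parameters depend on $p$ and $q$.

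Regularization by a power of the step length \cite{NP} is the closest alternative. For composite minimization in finite dimensions, Liu, Pan, and Qian \cite{LPQ} obtain $Q$-order $(1+p)q$ under an error bound for the set of second-order stationary points. Their method takes the regularization power $2+p$ as an input and tests objective values, which \eqref{eq:ge} does not provide. Methods that adapt to an unknown H\"older exponent are also known in optimization \cite{GN,DMN,Sir}. The local superlinear rates in \cite{DMN,Sir} concern isolated minimizers.

We borrow several devices. Bisection on the damping of a linearized inclusion, combined with a relative error test, is used by Monteiro and Svaiter \cite{MS}. Our first search imitates power regularization, and our second imitates a trust-region step. Measuring a step by the larger of its scaled length and scaled model residual resembles the LP-Newton method \cite{FFH}. Our lower bound uses a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. Arjevani, Shamir, and Shiff \cite{ASS} proved a doubly logarithmic lower bound for high-dimensional strongly convex problems with Lipschitz Hessian, a case with $p=q=1$. We know of no earlier lower bound on the order for general $p$ and $q$.

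\subsection{Contributions}

\begin{enumerate}
\item We replace the three inequalities in \eqref{eq:lwcond} by the single condition $\tau>1$, and the order $\tau_\rho$ by $\tau$, for both $\{r_t\}$ and $\{d_t\}$ (Theorem~\ref{thm:main}). No problem constant or exponent is an input. Each iteration uses one evaluation of $A$, at most one Jacobian, and $O(\log\log(1/r_t))$ inexact linearized subproblems. With $O(\log N)$ subproblems for a fixed $N$, the order is $\tau-2/N$.
\item We drop positive semidefiniteness. When $J_t$ has this property, our subproblems are the strongly monotone ones of \eqref{eq:lw}. Otherwise they are least-squares problems over the graph of the linearized operator. These are linear when $B\equiv0$, but can be nonconvex in general.
\item We prove that neither the order $\tau$ nor the threshold $\tau>1$ can be improved by any deterministic method (Theorem~\ref{thm:lower}).
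\item We prove that \eqref{eq:lwcond} is necessary for the scheme \eqref{eq:lw} (Theorem~\ref{thm:sharp}). Thus $(\sqrt{33}-1)/8$ is the exact threshold of that scheme when $p=1$.
\end{enumerate}

\subsection{Notation}

A nonnegative sequence $u_t\to0$ has $Q$-order (at least) $s>1$ if $u_{t+1}=O(u_t^s)$. This implies $\limsup_t u_t^{1/s^t}<1$, the property that defines the $R$-order. In Section~\ref{sec:local}, $C\ge1$ denotes a constant that may change from line to line. Such constants, and the thresholds implicit in ``$r_t$ sufficiently small,'' depend only on $p,q,\kappa,\epsilon,L,\zeta,\eta$, and on $N$ when a fixed grid size $N$ is used.

\subsection{Organization}

Section~\ref{sec:local} states the method and proves its rate. Section~\ref{sec:lower} contains the two sharpness results, and Section~\ref{sec:concl} concludes.

\section{Local Convergence}\label{sec:local}

\subsection{The Algorithm}

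Define the linearized operator at $x_t$ and its error by
\[
M_t(y)\coloneqq A(x_t)+J_t(y-x_t)+B(y),\qquad
e_t(y)\coloneqq A(y)-A(x_t)-J_t(y-x_t).
\]
Given $\mu>0$, we call a pair $(y,v)$ with $v\in M_t(y)$ a \emph{$\mu$-step} if
\begin{equation}\label{eq:step}
\max\Big\{\norm{y-x_t},\frac{\norm v}{\mu}\Big\}\le
3\Big(\norm{z-x_t}+\frac{\norm w}{\mu}\Big)
\quad\text{for all $z\in\cH$ and $w\in M_t(z)$.}
\end{equation}
The left-hand side is the \emph{size} of the step. The first lemma gives two ways to obtain such steps.

\begin{lemma}\label{lem:step}
Let $\mu>0$ and $v\in M_t(y)$. Then $(y,v)$ is a $\mu$-step in each of the following cases.
\begin{enumerate}
\item[(a)] $\inprod{J_tu}{u}\ge0$ for all $u\in\cH$, and
\begin{equation}\label{eq:stop}
\norm{v+\mu(y-x_t)}\le\tfrac12\mu\norm{y-x_t}.
\end{equation}
\item[(b)] $J_t$ is arbitrary, and $\norm v^2+\mu^2\norm{y-x_t}^2$ is at most nine times its infimum over the graph of $M_t$.
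\end{enumerate}
If $x_t\notin\cS$, then a $\mu$-step exists.
\end{lemma}

\begin{proof}
For (a), take $w\in M_t(z)$ and put $u=y-x_t$, $s=z-x_t$, and $g=u+(v-w)/\mu$. Since $M_t$ is monotone, $\inprod{u-g}{u-s}\le0$. Equivalently, $\norm{u-\frac12(g+s)}\le\frac12\norm{g-s}$. Together with \eqref{eq:stop}, this gives
\[
\norm u\le\norm g+\norm s\le\tfrac12\norm u+\norm w/\mu+\norm s.
\]
Hence $\norm u\le2(\norm s+\norm w/\mu)$. As \eqref{eq:stop} also gives $\norm v/\mu\le\frac32\norm u$, we obtain \eqref{eq:step}.

In case (b), the squared size is at most $9(\norm{z-x_t}^2+\norm w^2/\mu^2)$, which implies \eqref{eq:step}. If $x_t\notin\cS$, the graph of $M_t$ is a nonempty closed set that does not contain $(x_t,0)$. The infimum in (b) is then positive, so some pair satisfies (b).
\end{proof}

Case (a) is an inexact solve of the subproblem in \eqref{eq:lw}, and its test is computable. Given an approximate solution $z$ and $H=J_t+\mu\I$, put
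\[
y=(\I+B)^{-1}\big(z-A(x_t)-H(z-x_t)\big),\qquad v=(\I-H)(z-y)-\mu(y-x_t).
\]
Then $v\in M_t(y)$. As $z$ tends to the exact solution, so does $y$. That solution differs from $x_t$ when $x_t\notin\cS$, so \eqref{eq:stop} eventually holds. When $B\equiv0$, case (b) is an inexact Levenberg--Marquardt step.

For each $\mu$ requested in iteration $t$, the algorithm computes and stores one $\mu$-step, whose size we denote by $\sigma_t(\mu)$.

We also need a bisection routine. Given tests $P(1),\dots,P(N)$, start from the pair of indices $(0,N+1)$. While the indices are not adjacent, test their rounded midpoint. Let it replace the lower index if the test holds, and the upper index otherwise. After at most $\lceil\log_2(N+1)\rceil$ tests, the lower index $i\eqqcolon\textsc{Bisect}(P)$ satisfies
\begin{equation}\label{eq:bisect}
\big(i=0\text{ or }P(i)\text{ holds}\big)\quad\text{and}\quad\big(i=N\text{ or }P(i+1)\text{ fails}\big).
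\end{equation}
This does not require $P$ to be monotone.

\begin{algo}[Newton-like method with distance estimation]\label{alg}
Choose $x_0$ with $r_0<e^{-e}$ and a decrement $\delta>0$, by default $\delta=1/\ln\ln(1/r_0)$. Set $a_0=1$. For $t=0,1,\dots$, stop if $r_t=0$, and otherwise do the following.
\begin{enumerate}
\item Choose $J_t$ satisfying \eqref{eq:J} and an integer $N_t\ge1$. Put $\gamma_j=r_t^{\,j/N_t}$ for $j=0,\dots,N_t$.
\item Set $\Delta_t=\gamma_i$, where $i=\textsc{Bisect}\big(j\mapsto[\sigma_t(\gamma_j^{a_t})\le\gamma_j]\big)$.
\item Set $\mu_t=\gamma_k$, where $k=\textsc{Bisect}\big(j\mapsto[\sigma_t(\gamma_j)\le12\Delta_t]\big)$. Let $(y_t,v_t)$ be the $\mu_t$-step.
\item Evaluate $A(y_t)$. If
\begin{equation}\label{eq:accept}
\norm{e_t(y_t)}\le\Delta_t^{1+a_t},
\end{equation}
set $x_{t+1}=y_t$ and $a_{t+1}=a_t$. Otherwise take a \emph{null step}: set $x_{t+1}=x_t$ and $a_{t+1}=a_t-\delta$.
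\end{enumerate}
\end{algo}

Only Step~4 evaluates $A$. An iteration solves at most $2\lceil\log_2(N_t+1)\rceil+1$ subproblems, all with the same $J_t$. For $\tau>1$ we consider two rules for $N_t$, each with an associated order $\hat\tau>1$:
\begin{equation}\label{eq:rules}
\begin{aligned}
&\text{default grid:} && N_t=\lceil\log_2(1/r_t)\rceil, && \hat\tau\coloneqq\tau;\\
&\text{fixed grid:} && N_t\equiv N>2/(\tau-1), && \hat\tau\coloneqq\tau-2/N.
\end{aligned}
\end{equation}

\subsection{Superlinear Convergence}

Throughout this subsection, Assumption~\ref{as:main} and \eqref{eq:J} hold, $\tau>1$, and $N_t$ follows \eqref{eq:rules}. Put
\[
\ell\coloneqq\min\Big\{1,\frac{\epsilon}{2(L+2)}\Big\},\qquad Z\coloneqq\max\{1,\zeta+\eta\}.
\]
Parts (a) and (b) of the next lemma are standard and also appear in \cite{LW}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $r(x)\le\norm w$ for every $w\in(A+B)(x)$.
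\item[(b)] $r(x)\le(L+2)\dist(x,\cS)$ on $V$, and $V$ contains every $x$ with $\dist(x,\cS)<2\ell$.
\item[(c)] Let $d_t<\ell$. If $\norm{y-x_t}\le\ell$, then $y\in V$ and
\begin{equation}\label{eq:taylor}
\norm{e_t(y)}\le Z\max\{\norm{y-x_t},d_t\}^{1+p},\qquad
r(y)\le\norm v+\norm{e_t(y)}\quad\forall v\in M_t(y).
\end{equation}
Moreover, for every $\mu>0$,
\begin{equation}\label{eq:size}
\sigma_t(\mu)\le3d_t+3Z\,d_t^{1+p}/\mu.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) we have $x=(\I+B)^{-1}(x-A(x)+w)$, and the resolvent is nonexpansive.

Nonexpansiveness also shows that $R$ is $(L+2)$-Lipschitz on $V$. Since $R$ vanishes on $\cS\subset V$, the first claim of (b) follows. Suppose that $r(x)>\epsilon$ and $\norm{x-z}<2\ell$ for some $z\in\cS$. Some $x'\in[z,x]$ then has $r(x')=\epsilon$. The first claim gives $r(x')<2\ell(L+2)\le\epsilon$, a contradiction.

In (c), the closed ball of radius $\ell$ about $x_t$ lies in $V$ by (b). Integrating \eqref{eq:holder} along $[x_t,y]$ and using \eqref{eq:J}, we get $\norm{e_t(y)}\le\zeta\norm{y-x_t}^{1+p}+\eta d_t^p\norm{y-x_t}$. This proves the first bound in \eqref{eq:taylor}. The second follows from (a), because $v+e_t(y)\in(A+B)(y)$. Finally, $-e_t(z)\in M_t(z)$ for every $z\in\cS$. Inserting this pair in \eqref{eq:step} and letting $\norm{z-x_t}$ tend to $d_t$ gives \eqref{eq:size}.
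\end{proof}

Let $\lambda_t\coloneqq r_t^{-1/N_t}\ge1$ be the ratio of consecutive grid points, and define
\[
W_t\coloneqq\lambda_t^2\,d_t^{1+p}.
\]
Both rules in \eqref{eq:rules} give $\lambda_t^2\le4r_t^{\hat\tau-\tau}$. Since $\hat\tau\le\tau$, the error bound \eqref{eq:eb} yields, for $x_t\in V$,
\begin{equation}\label{eq:W}
W_t\le4\kappa^{1+p}\,r_t^{\hat\tau},\qquad
W_t^{\,q}\le4\,(r_t^q)^{\hat\tau-\tau}d_t^{\tau}\le4\kappa^{\tau-\hat\tau}\,d_t^{\hat\tau}.
\end{equation}
We also set $\underline a\coloneqq\frac12(p+q^{-1}-1)$, so that
\[
0<\underline a<p,\qquad(1+\underline a)q=\tfrac12(1+\tau)>1.
\]
The next two lemmas hold for every $a_t\in[\underline a,1]$, on either side of $p$. This is why the method does not have to identify $p$.

\begin{lemma}\label{lem:radius}
Let $a_t\in[\underline a,1]$ and let $r_t>0$ be sufficiently small. Then
\begin{equation}\label{eq:alt}
\Delta_t\le C\lambda_td_t\qquad\text{or}\qquad\Delta_t^{1+a_t}\le CW_t.
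\end{equation}
In either case,
\begin{equation}\label{eq:radius}
\Delta_t^2\le CW_t,\qquad\Delta_t\le C r_t^{1/2},\qquad d_t\le2\Delta_t.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:eb}, we may assume $d_t<\ell$. Let $i$ be the index found in Step~2. If $i=N_t$, then $\Delta_t=r_t\le(L+2)d_t$. Otherwise the test fails at $\gamma_{i+1}=\Delta_t/\lambda_t$, and \eqref{eq:size} gives
\[
\Delta_t/\lambda_t<3d_t+3Z\,d_t^{1+p}(\lambda_t/\Delta_t)^{a_t}.
\]
One of the two terms on the right exceeds half of the left-hand side. Thus $\Delta_t<6\lambda_td_t$ or $\Delta_t^{1+a_t}<6Z\lambda_t^{1+a_t}d_t^{1+p}\le6ZW_t$. This proves \eqref{eq:alt}.

Since $d_t,\Delta_t\le1$, we have $\lambda_t^2d_t^2\le W_t$ and $\Delta_t^2\le\Delta_t^{1+a_t}$. Hence \eqref{eq:alt} implies the first bound in \eqref{eq:radius}. The second follows from \eqref{eq:W} and $\hat\tau>1$.

In particular $\Delta_t<1$ for small $r_t$, so $i\ne0$ and the test holds at $i$ by \eqref{eq:bisect}. There is therefore a pair $v\in M_t(y)$ with $\norm{y-x_t}\le\Delta_t$ and $\norm v\le\Delta_t^{1+a_t}$. Suppose that $\Delta_t<d_t/2$. Then $y\in V$, and \eqref{eq:taylor} gives
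\[
r(y)\le\Delta_t^{1+a_t}+Zd_t^{1+p}\le(1+Z)\,d_t^{1+\underline a}.
\]
Applying \eqref{eq:eb} at $y$, we obtain
\[
d_t/2<\dist(y,\cS)\le\kappa(1+Z)^q\,d_t^{(1+\tau)/2}.
\]
This is impossible for small $d_t$, because $\tau>1$. Hence $d_t\le2\Delta_t$.
\end{proof}

\begin{lemma}\label{lem:trial}
Under the conditions of Lemma~\ref{lem:radius}, we have $y_t\in V$ and
\begin{equation}\label{eq:trial}
\norm{y_t-x_t}\le12\Delta_t,\qquad
\norm{e_t(y_t)}\le144Z\Delta_t^{1+p},\qquad
\norm{v_t}\le CW_t.
\end{equation}
If \eqref{eq:accept} holds as well, then $r(y_t)\le CW_t$.
\end{lemma}

\begin{proof}
Take $r_t$ so small that $Zd_t^p\le1$ and $12\Delta_t\le\ell$. Let $k$ be the index found in Step~3. If $k\ge1$, then $\sigma_t(\mu_t)\le12\Delta_t$ by \eqref{eq:bisect}. The same is true if $k=0$, since \eqref{eq:size} and \eqref{eq:radius} give $\sigma_t(1)\le6d_t\le12\Delta_t$. Thus
\[
\norm{y_t-x_t}\le12\Delta_t,\qquad\norm{v_t}\le12\mu_t\Delta_t.
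\]
Lemma~\ref{lem:basic}(c) and $d_t\le2\Delta_t$ now give $y_t\in V$ and the bound on $e_t(y_t)$.

We next bound $\mu_t\Delta_t$. If $k=N_t$, then $\mu_t=r_t\le2(L+2)\Delta_t$, so $\mu_t\Delta_t\le CW_t$ by \eqref{eq:radius}. Otherwise the test fails at $\mu_t/\lambda_t$, and
\[
12\Delta_t<\sigma_t(\mu_t/\lambda_t)\le6\Delta_t+3Z\lambda_td_t^{1+p}/\mu_t.
\]
This gives $\mu_t\Delta_t\le ZW_t$ and completes the proof of \eqref{eq:trial}.

Now suppose that \eqref{eq:accept} holds. Under the first alternative in \eqref{eq:alt}, the bound \eqref{eq:trial} gives $\norm{e_t(y_t)}\le C(\lambda_td_t)^{1+p}\le CW_t$. Under the second, \eqref{eq:accept} gives $\norm{e_t(y_t)}\le CW_t$ directly. In both cases, $r(y_t)\le\norm{v_t}+\norm{e_t(y_t)}\le CW_t$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold with $\tau=(1+p)q>1$. Consider Algorithm~\ref{alg} with $J_t$ satisfying \eqref{eq:J} and with $N_t$ and $\hat\tau$ as in \eqref{eq:rules}. There are constants $C$ and $\epsilon_1\in(0,1)$ such that the following statements hold whenever
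\begin{equation}\label{eq:start}
\delta\le\frac{\tau-1}{4q}\qquad\text{and}\qquad r_0^{\delta}\le\epsilon_1.
\end{equation}
\begin{enumerate}
\item[(a)] The algorithm is well defined and takes fewer than $2+(1-p)/\delta$ null steps in total.
\item[(b)] Every iteration that is not a null step satisfies $r_{t+1}\le r_t/2$ and
\[
r_{t+1}\le C\,r_t^{\hat\tau},\qquad d_{t+1}\le C\,d_t^{\hat\tau}.
\]
\item[(c)] The iterates stop at, or converge strongly to, a point $x^*\in\cS$, and $\norm{x_t-x^*}\le Cr_t^{1/2}$.
\end{enumerate}
The default $\delta$ satisfies \eqref{eq:start} for all sufficiently small $r_0$. Hence, with the default $\delta$ and grid and with $r_0$ sufficiently small,
\[
r_{t+1}=O\big(r_t^{(1+p)q}\big),\qquad d_{t+1}=O\big(d_t^{(1+p)q}\big).
\]
\end{theorem}

\begin{proof}
The first inequality in \eqref{eq:start} gives $p-2\delta\ge\underline a$ and $\delta\le\frac14$. The second then gives $r_0\le r_0^\delta\le\epsilon_1$. We show by induction that
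\begin{equation}\label{eq:ind}
r_t\le r_0,\qquad p-2\delta<a_t\le1.
\end{equation}
This is true for $t=0$. Suppose it is true for some $t$ with $r_t>0$. The required $\mu$-steps exist by Lemma~\ref{lem:step}. For $\epsilon_1$ small, Lemmas~\ref{lem:radius} and \ref{lem:trial} apply.

If the step is accepted, then $x_{t+1}\in V$ and $r_{t+1}\le CW_t$. By \eqref{eq:W} and \eqref{eq:eb},
\[
r_{t+1}\le Cr_t^{\hat\tau},\qquad d_{t+1}\le\kappa r_{t+1}^q\le CW_t^{\,q}\le Cd_t^{\hat\tau}.
\]
For $\epsilon_1$ small, the first bound gives $r_{t+1}\le r_t/2$. Thus \eqref{eq:ind} holds at $t+1$.

Next, observe that the step is accepted whenever $a_t\le p-\delta$. Indeed, in that case \eqref{eq:trial} and \eqref{eq:radius} give
\[
\frac{\norm{e_t(y_t)}}{\Delta_t^{1+a_t}}\le144Z\Delta_t^{\delta}\le144Z\big(Cr_0^{1/2}\big)^{\delta}\le144ZC\,\epsilon_1^{1/2}\le1
\]
for $\epsilon_1$ small, independently of $\delta$. A null step therefore has $a_t>p-\delta$, so $a_{t+1}>p-2\delta$. This completes the induction and proves (b).

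After $n$ null steps the exponent equals $1-n\delta$. By \eqref{eq:ind}, $1-n\delta>p-2\delta$, which proves (a).

A null step does not move the iterate. An accepted step has length at most $12\Delta_t\le Cr_t^{1/2}$ and at least halves the residual. Hence $\sum_{j\ge t}\norm{x_{j+1}-x_j}\le Cr_t^{1/2}$. The iterates thus have a limit $x^*$, and $r(x^*)=0$ by (a), (b), and continuity. This proves (c).

Finally, the default choice satisfies $\delta\to0$ and $\delta\ln(1/r_0)\to\infty$ as $r_0\to0$.
\end{proof}

\begin{remark}[Convergence Regimes]\leavevmode
\begin{enumerate}
\item For $q=1$, the default method has order $1+p$ without knowing $p$. In particular, it converges quadratically when $p=q=1$.
\item For $p=1$, there is at most one null step, and the order is $2q$ for every $q>1/2$. The value in \eqref{eq:lwbest} is $2q(1+2q)/(2+q)$. At $q=2/3$, for example, the two orders are $4/3$ and $7/6$.
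\item The theorem covers the inexact Jacobians allowed in \eqref{eq:lw}. Suppose that $\norm{J_t-\nabla A(x_t)}=O(r_t^\theta)$ with $\theta\ge\rho$, and that \eqref{eq:lwcond} holds. By Lemma~\ref{lem:basic}(b), condition \eqref{eq:J} holds with $p'=\min\{p,\theta\}$ in place of $p$. We used H\"older continuity only for points at distance at most one, where it also holds with exponent $p'$. The theorem therefore gives the order $(1+p')q\ge\tau_\rho$.
\end{enumerate}
\end{remark}

\section{Sharpness of the Rates}\label{sec:lower}

\subsection{A Lower Bound for All Deterministic Methods}

We take $\cH=\R$ and $A=f'$. A \emph{deterministic method} is any rule that computes $x_{t+1}$ from $x_0$ and the germs of $f$ at $x_0,\dots,x_t$. Every evaluation point counts as an iterate, and a method that stops is regarded as repeating its last iterate. The rule may use $f$, $A$, and $\nabla A$ at all earlier points. It may also know $B$ and all constants, and it may solve any number of subproblems. Algorithm~\ref{alg}, with exact Jacobians and a deterministic subproblem solver, is such a method. Its evaluation points are $x_0,y_0,y_1,\dots$, and these coincide with its iterates after the last null step.

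\begin{theorem}\label{thm:lower}
Let $p,q\in(0,1]$ and $\bar\tau\coloneqq\max\{1,\tau\}$. There are an absolute constant $\beta\in(0,1)$, a continuous nondecreasing $B:\R\to\R$, and a family $\mathcal F$ of convex $C^2$ functions with the following properties. For each $f\in\mathcal F$, problem \eqref{eq:ge} with $A=f'$ has a unique solution and satisfies Assumption~\ref{as:main} with $L=\zeta=2$, $\kappa=577$, and $\epsilon=10^{-7}$. Moreover, for every deterministic method:
\begin{enumerate}
\item[(a)] There are $f\in\mathcal F$ and $x_0$, with $d_0>0$ as small as desired, such that $d_t\ge u_t$ for all $t$, where $u_0=d_0/3$ and $u_{t+1}=\beta u_t^{\bar\tau}$.
\item[(b)] There is a single $f\in\mathcal F$ such that, from every rational $x_0$,
\[
\limsup_{t\to\infty}d_t^{1/s^t}\ge1\quad\text{for all }s>\bar\tau,
\qquad\text{and}\qquad
\limsup_{t\to\infty}d_t^{1/t}\ge\beta\quad\text{if }\tau\le1.
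\]
\end{enumerate}
Thus neither the $Q$-order nor the $R$-order can exceed $\bar\tau$, and for $\tau\le1$ even $R$-superlinear convergence fails.
\end{theorem}

\begin{proof}
If $\tau<1$, use the family built for $q'=1/(1+p)>q$. It satisfies \eqref{eq:eb} with exponent $q$ as well, since $r^{q'}\le r^q$ for $r\le1$. We may therefore assume $\tau\ge1$, so that $0\le q^{-1}-1\le p$ and $q\ge\frac12$. We hide the solution in a Cantor set, in such a way that each evaluation reveals at most one more level of that set.

\smallskip\noindent\emph{Step 1: the Cantor set.}
Fix $\psi\in C^\infty(\R)$ supported in $[-1,1]$, with $\psi(u)=u$ on $[-\frac12,\frac12]$. Set
\[
\Lambda=\max\{1,\norm{\psi''}_\infty,\norm{\psi'''}_\infty\},\qquad
\beta=\frac1{48\Lambda},\qquad h_0=1,\qquad h_{k+1}=\beta h_k^\tau.
\]
Then $h_{k+1}\le h_k/48$. For a sequence of signs $\omega=(\omega_1,\omega_2,\dots)$, define
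\[
c_k=\sum_{j=1}^k2\omega_jh_j,\qquad I_k=[c_k-h_k,c_k+h_k],\qquad x^*=\lim_{k\to\infty}c_k.
\]
Both $x^*$ and $I_{k+1}$ lie within distance $3h_{k+1}\le h_k/16$ of $c_k$. The two choices of $I_{k+1}$ inside $I_k$ are disjoint, so the $2^k$ possible intervals $I_k$ are pairwise disjoint.

Let $K$ be the set of all the points $x^*$ as $\omega$ varies, and let $D(x)=\min\{1,\dist(x,K)\}$. For $x\in I_k$, the nearest center of level $k$ is $c_k$. Every point of $K$ is within $3h_{k+1}$ of some center of level $k$. Therefore
\begin{equation}\label{eq:D}
D(x)\ge|x-c_k|-3h_{k+1}\qquad\forall x\in I_k.
\end{equation}

\smallskip\noindent\emph{Step 2: the problems.}
With the convention $0^0=1$, put
\[
B(x)=\int_0^xD(u)^{1/q-1}\,du,\qquad A_0(x)=\int_0^xD(u)^p\,du,\qquad G=A_0+B.
\]
These functions do not depend on $\omega$. The family $\mathcal F$ consists of the functions
\[
f_\omega(x)=\int_0^xA_0(u)\,du-\sum_{k\ge0}g_kh_k\,\psi\Big(\frac{x-c_k}{h_k}\Big),\qquad g_k=G(c_{k+1})-G(c_k).
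\]
We have $0\le G'\le2D^{1/q-1}$. Between $c_k$ and $c_{k+1}$ we also have $D(x)\le|x-x^*|\le3h_{k+1}$. Hence
\[
|g_k|\le4h_{k+1}(3h_{k+1})^{1/q-1}\le12h_{k+1}^{1/q}\le12\beta h_k^{1+p}.
\]
The series and its first two derivatives thus converge uniformly, and $A=f_\omega'$ satisfies
\[
A'=D^p-\sum_{k\ge0}\phi_k,\qquad\phi_k(x)=\frac{g_k}{h_k}\psi''\Big(\frac{x-c_k}{h_k}\Big).
\]

The function $\phi_k$ vanishes outside $Q_k=\{x\mid h_k/2\le|x-c_k|\le h_k\}$, and the sets $Q_k$ are pairwise disjoint. On $Q_k$, \eqref{eq:D} gives $D\ge h_k/4$, so $|\phi_k|\le h_k^p/4\le D^p$. It follows that $0\le A'\le2$. Thus $f_\omega$ is convex and we can take $L=2$.

Since $|\psi''(u)-\psi''(u')|\le2\Lambda|u-u'|^p$, each $\phi_k$ is $p$-H\"older with constant $24\beta\Lambda=\frac12$. At any two given points, at most two of the $\phi_k$ take a nonzero value. As $D^p$ is $p$-H\"older with constant one, we can take $\zeta=2$.

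\smallskip\noindent\emph{Step 3: the error bound.}
Let $T=A+B$. Since $|x^*-c_k|\le h_k/2$ for all $k$ and $G(c_0)=0$,
\[
T(x^*)=G(x^*)-\sum_{k\ge0}g_k=0.
\]
Because $A$ and $B$ are nondecreasing, it follows that $|T(y)|\ge|B(y)-B(x^*)|$ for all $y$.

Let $u\in[24h_{k+1},h_k/2]$. Any $w$ with $u/2\le|w-x^*|\le u$ lies in $I_k$, and \eqref{eq:D} gives $D(w)\ge u/2-6h_{k+1}\ge u/4$. Thus
\[
|B(x^*\pm u)-B(x^*)|\ge(u/2)(u/4)^{1/q-1}\ge(u/4)^{1/q}.
\]
The only values $u\in(0,\frac12]$ not covered lie in the intervals $(h_k/2,24h_k)$ with $k\ge1$. For those we use monotonicity of $B$ and the bound at $h_k/2\ge u/48$. In all cases,
\begin{equation}\label{eq:growth}
\min\{|y-x^*|,\tfrac12\}\le192\,|T(y)|^q\qquad\forall y\in\R.
\end{equation}
In particular, $\cS=\{x^*\}$.

Now let $r(x)\le10^{-7}$ and $y=x-R(x)$. Then $R(x)=A(x)+B(y)$, so $|T(y)|\le(1+L)r(x)=3r(x)$. The right-hand side of \eqref{eq:growth} is at most $576\,r(x)^q$, which is less than $\frac12$ because $q\ge\frac12$. Hence $|x-x^*|\le r(x)+576\,r(x)^q\le577\,r(x)^q$.

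\smallskip\noindent\emph{Step 4: the resisting oracle.}
Outside the closed interval $I_k$, the function $f_\omega$ depends only on $\omega_1,\dots,\omega_k$. Fix these $k$ signs and any starting point $x_0$. We choose further signs one at a time.

Suppose that $\omega_1,\dots,\omega_{k+t}$ are fixed, and that $x_0,\dots,x_{t-1}$ are the same for all continuations and lie outside $I_{k+t}$. This is vacuous for $t=0$. The germs at these points do not depend on the later signs, so neither does $x_t$. Choose $\omega_{k+t+1}$ with $\omega_{k+t+1}(x_t-c_{k+t})\le0$. Then $|x_t-c_{k+t+1}|\ge2h_{k+t+1}$. Thus $x_0,\dots,x_t$ lie outside $I_{k+t+1}$, the induction continues, and
\begin{equation}\label{eq:resist}
d_t\ge h_{k+t+1}\quad\text{for every choice of the remaining signs.}
\end{equation}

For (a), take $k$ large and $x_0=c_k$, and continue the procedure indefinitely. Then $h_{k+1}\le d_0\le3h_{k+1}$, and induction gives $u_t\le h_{k+t+1}\le d_t$.

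For (b), enumerate the pairs $(x_0,m)$ with $x_0$ rational and $m$ a positive integer, and treat them in turn. If $k$ signs are fixed when $(x_0,m)$ is reached, run the procedure from $x_0$ up to $t=m(k+1)$. This defines one sequence $\omega$. By \eqref{eq:resist}, for each rational $x_0$ and each $m$ there is $t\ge m$ with $d_t\ge h_{t+t/m}$. Since $\ln(1/h_j)\le j\tau^j\ln(1/\beta)$, this $t$ satisfies
\[
\ln(1/d_t)\le(1+1/m)\,t\,\tau^{(1+1/m)t}\ln(1/\beta).
\]
Divide by $s^t$, or by $t$ when $\tau=1$, and let $m\to\infty$. This proves (b).
\end{proof}

\subsection{Limits of Damping by a Power of the Residual}

The next result shows that a finer analysis of \eqref{eq:lw}, under the hypotheses of \cite[Theorem~2.3]{LW}, could not have enlarged the range \eqref{eq:lwcond}.

\begin{theorem}\label{thm:sharp}
Let $p,q\in(0,1]$, $c>0$, and $\rho\ge0$, and suppose that \eqref{eq:lwcond} fails. Then there is a problem in $\R$ or $\R^2$ satisfying Assumption~\ref{as:main} with the following property. From suitable starting points of arbitrarily small residual, the scheme \eqref{eq:lw} with exact solves and $J_t=\nabla A(x_t)$ has positive semidefinite $J_t$ for all $t$, but $\{d_t\}$ does not converge to zero $Q$-superlinearly.
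\end{theorem}

\begin{proof}
If $\tau\le1$, apply Theorem~\ref{thm:lower}(b). If $\rho=0$, take $A=0$ and $B=\I$, for which $x_{t+1}=cx_t/(1+c)$. Two cases remain. In each we construct one run with $r_t\to0$, whose tails provide the required starting points.

\smallskip\noindent\emph{Case 1: $\rho>0$ and $(1+\rho)q\le1$.}
Take $\cH=\R$ and $A=0$. Choose $x_0\in(0,1]$ with $cx_0^\rho\le\frac12$, put $v_0=x_0/2$, and define
\[
\mu_t=cv_t^\rho,\qquad
x_{t+1}=\begin{cases}x_t/2,&t\text{ even},\\[2pt] 2\mu_tx_t/(1+2\mu_t),&t\text{ odd},\end{cases}
\qquad v_{t+1}=\mu_t(x_t-x_{t+1}).
\]
Induction shows that $v_t=x_t/2$ for even $t$ and $v_t=cx_t^{1+\rho}$ for odd $t$. With $c'=\min\{c,\frac12\}$, it follows that
\[
\mu_t\le\tfrac12,\qquad x_{t+1}\le x_t/2,\qquad c'x_t^{1/q}\le v_t\le x_t-x_{t+1}.
\]
The sequence $\{v_t\}$ is nonincreasing. Indeed, $v_{t+1}=\mu_tv_t$ for even $t$, and hence $v_{t+1}\le\mu_tx_t\le\mu_{t-1}x_t=v_t$ for odd $t$.

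Let $B$ be the odd maximal monotone operator that equals $v_0$ on $(x_1,\infty)$ and $v_t$ on $(x_{t+1},x_t)$, with the jumps filled in. Then $\cS=\{0\}$. If $r(x)\le v_0/2$, the point $y=x-R(x)$ satisfies $R(x)\in B(y)$, so $|y|\le x_1$ and $r(x)\ge c'|y|^{1/q}$. Hence $|x|\le r(x)+(r(x)/c')^q$, and Assumption~\ref{as:main} holds.

Since $v_t\in B(x_t-v_t)$, we have $r(x_t)=v_t$. Since $v_{t+1}\in B(x_{t+1})$, the sequence $\{x_t\}$ satisfies \eqref{eq:lw} exactly. However, $d_{t+1}=d_t/2$ for every even $t$.

\smallskip\noindent\emph{Case 2: $\tau>1$ and $(\tau-\rho)(1+p)\le1$.}
The second inequality is equivalent to
\begin{equation}\label{eq:case2}
\rho/q+1/\tau\ge1+p.
\end{equation}
In $\R^2$, let $B(\xi,z)=(b(\xi),0)$, where $b(\xi)=\operatorname{sign}(\xi)|\xi|^{1/q}$. The iterates will be
\[
x_t=(\xi_t,z_t),\qquad\xi_t=2^{-t},\qquad z_t=\xi_t^{1/\tau}\ge\xi_t,
\]
for $t\ge t_0$ with $t_0$ large.

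We first prescribe $A$ at these points. If $\nabla A(x_t)=0$ and
\begin{equation}\label{eq:prescribe}
A(x_t)=\big(\mu\xi_{t+1}-b(\xi_{t+1}),\ \mu(z_t-z_{t+1})\big),
\end{equation}
then the exact step with damping $\mu>0$ leads from $x_t$ to $x_{t+1}$. Let $\varphi_t(\mu)$ be the residual at $x_t$ produced by the value \eqref{eq:prescribe}. The function $\varphi_t$ is continuous, and $\varphi_t(0)>0$ because $b(\xi_t)\ne b(\xi_{t+1})$. Lemma~\ref{lem:basic}(a) gives $\varphi_t(\mu)\le\xi_t^{1/q}+2\mu z_t$. For $\bar\mu_t=c(2\xi_t^{1/q})^\rho$, we have from \eqref{eq:case2} and $\tau>1$ that
\begin{equation}\label{eq:small}
\bar\mu_tz_t=O(\xi_t^{1+p})=o(\xi_t^{1/q}).
\end{equation}
Thus $c\varphi_t(\bar\mu_t)^\rho\le\bar\mu_t$ for large $t$. The intermediate value theorem yields $\mu_t\in(0,\bar\mu_t]$ with $\mu_t=c\varphi_t(\mu_t)^\rho$. Write the vector \eqref{eq:prescribe} at $\mu=\mu_t$ as $(-\alpha_t,\alpha_t')$. By \eqref{eq:small}, for large $t$,
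\[
0\le\alpha_t\le b(\xi_t/2)\le z_t^{1+p},\qquad\alpha'_t=O(\xi_t^{1+p}).
\]

We now interpolate these values. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. For $x=(\xi,z)$, define $A(x)=(-A_1(z),A_2(x))$ by
\[
A_1(z)=\sum_{t\ge t_0}\alpha_t\,\chi\Big(\frac{z-z_t}{z_t/8}\Big),\qquad
A_2(x)=\sum_{t\ge t_0}\alpha'_t\,\chi\Big(\frac{\norm{x-x_t}}{\xi_t/4}\Big).
\]
Within each sum the supports are disjoint, because $z_{t+1}\le z_t/\sqrt2$ and $\xi_{t+1}=\xi_t/2$. The height of each bump is at most a constant times the $(1+p)$th power of its radius. As in Step~2 of the preceding proof, $A$ is therefore continuously differentiable with a bounded, $p$-H\"older Jacobian. Near $x_t$ it is constant and equal to $(-\alpha_t,\alpha'_t)$. Hence $\{x_t\}$ satisfies \eqref{eq:lw} exactly, with $J_t=\nabla A(x_t)=0$.

It remains to identify $\cS$ and verify \eqref{eq:eb}. Let $\Gamma=\{(\xi,z)\mid b(\xi)=A_1(z)\}$. For $t_0$ large we have $\xi_t/4\le z_t/16$. On the closed disc of radius $\xi_t/4$ about $x_t$, we then have $A_1(z)=\alpha_t\le b(\xi_t/2)<b(\xi)$. These discs miss $\Gamma$, so $A_2=0$ on $\Gamma$ and $\cS=\Gamma$.

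The first component $R_1$ of $R(x)$ satisfies $b(\xi-R_1)=A_1(z)+R_1$. Since $b^{-1}$ is $q$-H\"older with constant $2$, we have for $r(x)\le1$ that
\[
\dist(x,\cS)\le|\xi-b^{-1}(A_1(z))|\le|R_1|+2|R_1|^q\le3r(x)^q.
\]
Thus Assumption~\ref{as:main} holds. Finally, $\xi_t/4\le d_t\le\xi_t-b^{-1}(\alpha_t)\le\xi_t$, so $\{d_t\}$ converges only linearly.
\end{proof}

In particular, let $p=1$ and $1/2<q\le(\sqrt{33}-1)/8$. No choice of $c$ and $\rho$ in \eqref{eq:lw} guarantees $Q$-superlinear convergence of $\{d_t\}$, whereas Algorithm~\ref{alg} has $Q$-order $2q$.

\section{Conclusions}\label{sec:concl}

Under a $p$-H\"older Jacobian and an error bound of order $q$, a deterministic method can guarantee local superlinear convergence exactly when $(1+p)q>1$, and the best order per evaluation is then $(1+p)q$. One method attains this order, in the $Q$-sense, for all such exponents and without monotonicity of $A$. The results are local, and optimality refers to evaluations of $A$ and its Jacobian. We have not determined whether the exact order can be attained, with unknown exponents, using a bounded number of subproblems per iteration.

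\end{document}
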